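\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\bg}{{\boldsymbol\gamma}}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\title{Learning Unknown Lengthscales in Mat\'ern Regression:\\
One Design for Every Coordinate Anisotropy}
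\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function can be recovered only from a design that resolves its lengthscales.
When the lengthscales differ between coordinates and are unknown, resolution is
not enough. We prove that integration lattices, digital nets, and Halton points
then lose a power of the sample size, whatever the estimator, because they
confuse variation in one coordinate with variation in another. Our main result
is an explicit sequence without this defect: its first $N$ terms nearly
preserve inner products between any two axis-parallel frequency boxes of size
$cN$. On this design, Mat\'ern regression tuned by marginal likelihood matches,
up to a constant, the best sequential design and estimator built with knowledge
of the lengthscales, smoothness, amplitude, and noise level, whenever
nontrivial recovery is possible. The bound is non-asymptotic and has no
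logarithmic factor. It covers noiseless data, inactive inputs, and sums of
components with different anisotropies. The construction twists a Faure
sequence by polynomial matrices, so that its aliasing graph is essentially a
forest.
\end{abstract}

\section{Introduction}

Error bounds for kernel regression usually take the geometry of the target as
given. Sanz-Alonso \cite{SA} made one part of that geometry explicit: a target
with lengthscale $\ell$ is recoverable only when the design resolves $\ell$,
and for isotropic targets all quasi-uniform designs have the same minimax
order. In computer experiments, however, each input has its own lengthscale,
some inputs are inactive, and the lengthscales are estimated from the data used
for prediction. What the design must resolve is then unknown when the design is
chosen. Can one design, fixed in advance, do as well for every vector of
lengthscales as a design tailored to that vector?

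We show that it can, although the classical designs do not. We work on the
$d$-dimensional torus with $N$ observations and noise level $\sigma\geq0$. The
target has amplitude $A$, lengthscales $\ell_1,\ldots,\ell_d\in(0,\infty]$, and
smoothness $\beta_1,\ldots,\beta_d$. Neither the design nor the estimator is
given any of these quantities.

Informally, the design has two tasks. Each vector of lengthscales singles out a
box of frequencies. \emph{Resolution} asks that sampling preserve norms on each
box separately. \emph{Discrimination} asks that it also preserve inner products
between different boxes. The difference is already visible for a noiseless
target of smoothness $\beta$ that depends on either $x_1$ or $x_2$. If the
active coordinate is known, the optimal squared error is of order $N^{-2\beta}$.
If it is unknown, the best worst-case squared errors are as follows.
\begin{center}
\begin{tabular}{@{}ll@{}}
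\toprule
Design & Squared error\\
\midrule
Any integration lattice & $\gtrsim N^{-\beta}$\\
Any digital net (Sobol', Faure) & $\gtrsim N^{-2\beta+1/2}$\\
Halton points & $\gtrsim N^{-2\beta+2/5}$\\
Independent uniform points & $\gtrsim N^{-2\beta}(\log N)^{2\beta}$\\
The sequence constructed here & $\asymp N^{-2\beta}$\\
\bottomrule
\end{tabular}
\end{center}
The same sequence has optimal order for all the lengthscales, smoothness
vectors, and noise levels considered below.

\subsection{Contributions and proof ideas}

Theorem~\ref{thm:benchmark} computes the risk available to an experimenter who
knows every parameter and may sample sequentially.
Theorem~\ref{thm:classical} proves the first four lines of the table.
Theorem~\ref{thm:design}, the central result, constructs a sequence that
discriminates between all boxes of size proportional to $N$.
Theorem~\ref{thm:ml} shows that marginal likelihood attains the benchmark on any
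such design.

Two obstacles shape the construction. Random points leave holes of volume
$(\log N)/N$. Linear constructions avoid holes of every axis-parallel shape, but
counting forces them to alias frequencies of size $\sqrt N$ in different
coordinates. We therefore superpose a bounded number of linear nets and make
their aliasing patterns incompatible. The points are indexed by pairs of
polynomials over a finite field, and each coordinate is twisted by one of $p-1$
matrices of determinant one. Aliasing defines a bipartite graph of degree at
most $p-1$ on classes of frequencies. Using a height function, we assign each
edge to one of its endpoints so that no vertex receives two edges. The graph
then has norm at most $2\sqrt{p-1}$, and averaging over the twists leaves a
correlation of order $p^{-1/2}$, for every $N$ and every pair of boxes.

For the statistical result, comparing likelihoods shows that the fit is close
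to the target at the design points and is nearly band limited to the
\emph{selected} box. The target is nearly band limited to a possibly different
box. Discrimination converts these two facts into an $L^2$ bound.

\subsection{Relation to prior work}

The starting point is \cite{SA}, which treats isotropic lengthscales with
oracle tuning and leaves anisotropy and data-driven tuning aside. Its finding
that long kernel lengthscales are harmless guides our parametrization. Addy,
Latz, and Teckentrup \cite{ALT} tailor sparse grids to known anisotropic
lengthscales.

The closest design result is Temlyakov's universal discretization \cite{Tem}:
nets with $O(M)$ points discretize the norm on every frequency box of size $M$.
This is resolution in our terminology, and Theorem~\ref{thm:classical} shows
that it does not permit adaptation from the samples. Random points handle sums
of boxes with logarithmic oversampling \cite{DT}. The closest recovery results
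are those of Adcock and Gupta \cite{AG} and Adcock, Brugiapaglia, and Gupta
\cite{ABG}, whose algorithms for unknown anisotropic smoothness are optimal up
to logarithmic factors. We remove those factors for anisotropic Sobolev
classes, uniformly in the lengthscales. We do not treat dominating mixed
smoothness, which they cover. Subsampling based on the Kadison--Singer theorem
removes logarithms for one prescribed space \cite{MSS,DKU}. Here the number of
spaces grows with $N$.

At a fixed positive noise level, adaptation to anisotropic smoothness is well
understood, through model selection \cite{BBM} and, up to logarithms, through
multi-bandwidth Gaussian process priors \cite{BPD}. In that regime far fewer
than $N$ coefficients are estimated. Our results are new mainly at small or
zero noise, where the design is the limiting resource.

Several ingredients are borrowed. The underlying net is that of Faure
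\cite{Fau}, in the polynomial form of Tezuka \cite{Tez}. The height argument
adapts the ping-pong argument behind Margulis expanders and relative property
(T) \cite{Mar,GG,Sha}. Unions of structured point sets were used against
aliasing, for a prescribed frequency set, by K\"ammerer \cite{Kam}. The counting
argument for lattices is known from hyperbolic cross approximation
\cite{KKP,BKUV}, and the logarithmic loss of random points is also known
\cite{KS}. The benchmark lower bound is an Assouad argument \cite{Tsy}; see
\cite{CWN} for sequential designs. The likelihood criterion is Wahba's
\cite{Wah}, and we analyze it by the weighted union bounds of \cite{BBM}.

\subsection{Organization}

Section~\ref{sec:model} introduces the estimator, the target classes, and the
design condition. Section~\ref{sec:results} states the results, and
Section~\ref{sec:proofs} proves them. Section~\ref{sec:discussion} describes
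their limitations.

\section{Model and assumptions}\label{sec:model}

\subsection{Observations and Mat\'ern regression}

Identify $\T^d$ with $[0,1)^d$. A design is a list
$X_N=(x^{(1)},\ldots,x^{(N)})$ of points, with repetitions allowed. For a real
target $f$ we observe
\[
 y_i=f(x^{(i)})+\xi_i,\qquad
 \xi_i\stackrel{\mathrm{iid}}\sim\mathcal N(0,\sigma^2),\qquad\sigma\geq0.
\]
Write $\ip uv$ for the $L^2(\T^d)$ inner product and
$\ip uv_N=N^{-1}\sum_iu(x^{(i)})\overline{v(x^{(i)})}$, with norms
$\norm\cdot_2$ and $\norm\cdot_N$. Let $e_k(x)=e^{2\pi ik\cdot x}$ and
$f_k=\ip f{e_k}$. For $K\in\{1,2,\ldots\}^d$, put
\[
 [K]=\prod_jK_j,\qquad k/K=(k_j/K_j)_j,\qquad
 V_K=\operatorname{span}\{e_k:|k_j|\leq K_j\text{ for all }j\},
\]
and let $\mathsf P_K$ be the orthogonal projection onto $V_K$.

The periodic Mat\'ern kernel of order $\tau>d/2$ with lengthscales
$\rho_1,\ldots,\rho_d$ has Fourier coefficients
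$\mu_{\rho,k}=(1+\sum_j(2\pi\rho_jk_j)^2)^{-\tau}$. We replace its zero mode by
an unknown constant mean. Given $1\leq M\leq N$, we fix the ridge
$\lambda=N^{-2\tau}$ and consider the lengthscales
\[
 \rho_j=\frac N{2\pi K_j},\qquad
 K\in\cK_M:=\{K\in\{1,2,4,\ldots\}^d:[K]\leq M\}.
\]
Then $w_K(k):=\mu_{\rho,k}/\lambda=(N^{-2}+|k/K|^2)^{-\tau}$, so $K_j$ is the
effective bandwidth in coordinate $j$.

We allow a sum of $s$ such kernels; $s=1$ is the usual model with one
lengthscale per input. For $\theta=(K^1,\ldots,K^s)\in\cK_M^s$, set
$w_\theta=\sum_rw_{K^r}$ and
\begin{equation}\label{eq:krr}
 |g|_\theta^2=\sum_{k\neq0}\frac{|g_k|^2}{w_\theta(k)},\qquad
 \widehat f_\theta=\arg\min_g\bigl\{\norm{y-g}_N^2+|g|_\theta^2\bigr\}.
\end{equation}
Let $Q_\theta(y)$ be $N$ times this minimum, and let $\Gamma_\theta$ be the
matrix with entries $N^{-1}\sum_{k\neq0}w_\theta(k)e_k(x^{(i)}-x^{(i')})$. The
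standard ridge formula gives
\begin{equation}\label{eq:Q}
 Q_\theta(y)=\min_{m\in\mathbb R}\,
 (y-m\one)^\top(I+\Gamma_\theta)^{-1}(y-m\one).
\end{equation}
Maximizing the likelihood of the working model
$y\sim\mathcal N(m\one,v(I+\Gamma_\theta))$ over $m$, $v$, and $\theta$ leads to
\begin{equation}\label{eq:ml}
 \widehat\theta\in\arg\min_{\theta\in\cK_M^s}
 Q_\theta(y)\det(I+\Gamma_\theta)^{1/N},\qquad
 \widehat f_{\mathrm{ML}}=\widehat f_{\widehat\theta}.
\end{equation}
Ties are broken by any fixed rule.

\subsection{Target class and design geometry}

Call $\beta\in(0,\infty)^d$ \emph{admissible} if $\sum_j1/\beta_j<2$. This is
the condition for continuity of the functions below. For $A>0$ and
$\ell\in(0,\infty]^d$, let $\cF_\beta(A,\ell)$ consist of the real functions with
\[
 \norm f_{\beta,\ell}^2:=\sum_{k\in\Z^d}
 \Bigl(1+\sum_j|\ell_jk_j|^{2\beta_j}\Bigr)|f_k|^2\leq A^2 .
\]
We use $\infty\cdot0=0$, so $\ell_j=\infty$ means that $x_j$ is inactive. When
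all $\ell_j$ agree and all $\beta_j$ agree, this norm is equivalent to the one
in \cite{SA}, uniformly in the lengthscale.

\begin{definition}
A design is \emph{$(M,\varepsilon)$-discriminating} if, whenever
$[K],[K']\leq M$,
\begin{equation}\label{eq:disc}
 |\ip uv_N-\ip uv|\leq\varepsilon\norm u_2\norm v_2,
 \qquad u\in V_K,\quad v\in V_{K'}.
\end{equation}
\end{definition}

The case $K=K'$ is resolution. For $\varepsilon<1$ it forces $\dim V_K\leq N$,
so $M$ can be at most of order $N$.

Implicit constants may depend on $d$, $s$, $\tau$, the smoothness vectors, and
the ratio $c=M/N$. They never depend on $N$, $A$, $\ell$, or $\sigma$.

\section{Main results}\label{sec:results}

We begin with the risk attainable when everything is known. We then show that
classical designs miss it, construct the new design, and analyze marginal
likelihood on it.

\subsection{The known-lengthscale benchmark}

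A \emph{strategy} chooses each of $N$ points from the previous observations and
an independent random seed, and then returns an estimate $\widehat f$. Define
\[
 R^\star=\inf_{\text{strategies}}\ \sup_{f\in\cF_\beta(A,\ell)}
 \E_f\norm{\widehat f-f}_2^2 ,
\]
where the strategy may depend on $A,\ell,\beta,\sigma$. For nonempty
$J\subset\{1,\ldots,d\}$, put
\[
 \ell_J=\prod_{j\in J}\ell_j,\qquad
 \frac1{\beta_J}=\sum_{j\in J}\frac1{\beta_j},\qquad
 \mathsf I_J=\frac{A^2N\ell_J}{\sigma^2}\in(0,\infty],
\]
and set
\begin{equation}\label{eq:Phi}
 \Phi=\max\Bigl\{\frac{\sigma^2}{A^2N},\ \max_J(N\ell_J)^{-2\beta_J},\
 \max_J\mathsf I_J^{-2\beta_J/(2\beta_J+1)}\Bigr\}.
\end{equation}

\begin{theorem}[Benchmark risk]\label{thm:benchmark}
Let $\beta$ be admissible. There is $N_0=N_0(d,\beta)$ such that
$R^\star\asymp A^2(1\wedge\Phi)$ for all $N\geq N_0$ and all $A,\ell,\sigma$.
The lower bound holds for every $N\geq1$.
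\end{theorem}

Each set of coordinates contributes one geometric term and one information
term. For an isotropic class with lengthscale at most one, the full set
determines $1\wedge\Phi$, and we obtain the minimax law of \cite{SA}.

\subsection{Classical designs confuse lengthscales}

Let $d\geq2$ and $\sigma=0$, and take all smoothness indices equal to a number
$\beta>d/2$. For $j=1,2$, let $\cF_j$ be the class with $A=1$, $\ell_j=1$, and
all other lengthscales infinite. Each has $R^\star\asymp N^{-2\beta}$. For a
fixed design, put
\[
 R^{\mathrm{ad}}(X_N)=\inf_{\widehat f}\sup_{f\in\cF_1\cup\cF_2}
 \norm{\widehat f-f}_2^2 .
\]
An \emph{integration lattice} is a coset of a subgroup of $\T^d$ of order $N$.
A \emph{digital net} in a prime base $b$ has $N=b^m$ points, indexed by
$\nu\in\F_b^m$, with coordinates $\sum_{i=1}^m(C_j\nu)_ib^{-i}$ for some
matrices $C_j\in\F_b^{m\times m}$. The first two coordinates of the
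\emph{Halton points} are obtained by reflecting the binary and ternary digits
of $\nu=0,\ldots,N-1$ about the radix point.

\begin{theorem}[Cost of unknown lengthscales on classical designs]
\label{thm:classical}
For all sufficiently large $N$:
\begin{enumerate}
\item[(i)] every integration lattice has $R^{\mathrm{ad}}\gtrsim N^{-\beta}$;
\item[(ii)] every digital net in a fixed base $b$ has
$R^{\mathrm{ad}}\gtrsim_b N^{-2\beta+1/2}$;
\item[(iii)] the Halton points have $R^{\mathrm{ad}}\gtrsim N^{-2\beta+2/5}$;
\item[(iv)] independent uniform points have
$R^{\mathrm{ad}}\gtrsim(N^{-1}\log N)^{2\beta}$ with probability tending to one.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) include designs whose one-dimensional projections are exactly
equispaced. Such designs have optimal order for $\cF_1$ and for $\cF_2$
separately. Their loss comes entirely from not knowing which class applies.

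\subsection{A sequence that discriminates between all boxes}

Let $p>d$ be prime, and let $\cP=\F_p[z]^2$ be the space of pairs of polynomials.
Identify a digit $(t_1,t_2)\in\F_p^2$ with $t_1+pt_2\in\{0,\ldots,p^2-1\}$. For
$1\leq j\leq d$, define $\varphi_j:\cP\to[0,1)$ by
\[
 \varphi_j\Bigl(\sum_{i\geq0}P_i\,(z-j)^i\Bigr)=\sum_{i\geq0}P_i\,p^{-2(i+1)},
 \qquad P_i\in\F_p^2 .
\]
For $\gamma\in\F_p^\times$, let
\[
 B_\gamma=\begin{pmatrix}1+\gamma^2z^2&\gamma z\\ \gamma z&1\end{pmatrix},
\]
which has determinant one. The design points are
\begin{equation}\label{eq:points}
 x(\bg,P)=\bigl(\varphi_1(B_{\gamma_1}P),\ldots,\varphi_d(B_{\gamma_d}P)\bigr),
 \qquad \bg\in(\F_p^\times)^d,\quad P\in\cP .
\end{equation}
To order them, associate with $\nu=\sum_i\nu_ip^{2i}$, written in base $p^2$,
the pair $P=\sum_i\nu_iz^i$. For $\nu=0,1,2,\ldots$ in turn, list the $(p-1)^d$
points $x(\bg,P)$ in lexicographic order of $\bg$. We call the result the
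\emph{twisted Faure sequence}.

\begin{theorem}[Discrimination with linear sample size]\label{thm:design}
Let $0<\varepsilon\leq1$, let $p\geq1+16d/\varepsilon^2$ be prime, and put
\[
 c_\star=\frac{\varepsilon}{8p^{d+12}}
 \Bigl(\frac{\varepsilon}{200\,d\,p^2}\Bigr)^d .
\]
For every $N\geq1/c_\star$, the first $N$ terms of the twisted Faure sequence
are $(c_\star N,\varepsilon)$-discriminating.
\end{theorem}

This gives a noiseless guarantee for each individual target, with no smoothness
assumption.

\begin{corollary}[Recovery of individual targets]\label{cor:instance}
Use the design of Theorem~\ref{thm:design} with $\varepsilon=1/(4s)$, and let
$\sigma=0$. Let $\Sigma$ be the union of the spaces $V_{K^1}+\cdots+V_{K^s}$
with $K^1,\ldots,K^s\in\cK_{c_\star N}$, and let $\widehat f$ minimize
$\norm{y-g}_N$ over $g\in\Sigma$. Then, for every continuous $f$,
\[
 \norm{\widehat f-f}_2\leq\inf_{g\in\Sigma}
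 \bigl\{\norm{f-g}_2+3\norm{f-g}_N\bigr\}
 \leq4\inf_{g\in\Sigma}\norm{f-g}_\infty .
\]
Moreover, $\norm{\widehat f-f}_2^2\lesssim A^2\Phi$ on $\cF_\beta(A,\ell)$,
simultaneously for all admissible $\beta$ and all $A,\ell$.
\end{corollary}

\subsection{Marginal likelihood attains the benchmark}

\begin{theorem}[Adaptive Mat\'ern regression]\label{thm:ml}
Fix $d$, $s$, and $\tau>d/2$. There is $c_0=c_0(d,s,\tau)\in(0,1]$ with the
following property. Let $0<c\leq c_0$ and $M=cN\geq1$, and let the design be
$(M,1/(4s))$-discriminating. Let $\beta^1,\ldots,\beta^s$ be admissible with
entries at most $\tau$. Then, for every $\sigma\geq0$ and every
$f=f^1+\cdots+f^s$ with $f^r\in\cF_{\beta^r}(A_r,\ell^r)$,
\[
 \E_f\norm{\widehat f_{\mathrm{ML}}-f}_2^2\lesssim\sum_{r=1}^sA_r^2\Phi_r ,
\]
where $\Phi_r$ is \eqref{eq:Phi} evaluated at $(A_r,\ell^r,\beta^r)$.
\end{theorem}

\begin{corollary}[Minimax comparison]\label{cor:minimax}
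Use the design of Theorem~\ref{thm:design} with $\varepsilon=1/(4s)$, and take
$c=c_0\wedge c_\star$ and $N\geq1/c$. For smoothness vectors as in
Theorem~\ref{thm:ml}, if every $\Phi_r\leq1$, then the worst-case risk of
$\widehat f_{\mathrm{ML}}$ over $\sum_r\cF_{\beta^r}(A_r,\ell^r)$ is within a
constant factor of that of the best strategy for this class.
\end{corollary}

\begin{proof}
The class contains each summand, so by Theorem~\ref{thm:benchmark} every
strategy has worst-case risk $\gtrsim\max_rA_r^2\Phi_r$.
Theorems~\ref{thm:design} and~\ref{thm:ml} give the matching upper bound.
\end{proof}

For a single class with $\Phi>1$, no strategy improves on the zero estimator by
more than a constant. Taking $s=d$ includes additive models, and larger $s$
includes models with interactions. The estimator is not told which structure
holds.

\section{Proofs of the main results}\label{sec:proofs}

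The table lists the tools used for each result.
\begin{center}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Result & Argument\\
\midrule
Benchmark & Assouad's method with disjoint bumps\\
Classical designs & two targets with identical samples\\
Twisted Faure sequence & characters; height function; aliasing graph\\
Marginal likelihood & determinant bounds; concentration; discrimination\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Preliminary estimates}

Define the seminorm
\[
 |g|_{K,\beta}^2=\sum_k\sum_j|k_j/K_j|^{2\beta_j}|g_k|^2,
\]
and write $|g|_{K,\tau}$ when all indices equal $\tau$. If $K\in\cK_M$ and
$k\neq0$, then $|k/K|\geq1/N$, and hence
\begin{equation}\label{eq:weights}
 w_K(k)^{-1}\asymp\sum_j|k_j/K_j|^{2\tau}.
\end{equation}

\begin{lemma}[Sampling estimates]\label{lem:sampling}
Let the design be $(M,1/(4s))$-discriminating. If $g$ belongs to a sum of at
most $2s$ spaces $V_K$ with $[K]\leq M$, then
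\begin{equation}\label{eq:mz}
 \tfrac12\norm g_2^2\leq\norm g_N^2\leq\tfrac32\norm g_2^2 .
\end{equation}
If $[K]\leq M$, $\beta$ is admissible, and $|g|_{K,\beta}<\infty$, then
\begin{equation}\label{eq:tail}
 \norm{g-\mathsf P_Kg}_2+\norm{g-\mathsf P_Kg}_N\lesssim|g|_{K,\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Assign each frequency of $g$ to one box containing it. This writes
$g=\sum_rg^r$ with at most $2s$ orthogonal terms, and \eqref{eq:disc} gives
\[
 \bigl|\norm g_N^2-\norm g_2^2\bigr|
 \leq\frac1{4s}\Bigl(\sum_r\norm{g^r}_2\Bigr)^2\leq\tfrac12\norm g_2^2 .
\]

For \eqref{eq:tail}, tile $\Z^d$ by the translates of $\{|k_j|\leq K_j\}$ by
$(n_j(2K_j+1))_j$, $n\in\Z^d$. Let $g^n$ be the part of $g$ on the $n$th tile.
It is an element of $V_K$ times a function of modulus one, so
$\norm{g^n}_N\leq2\norm{g^n}_2$. On this tile $|k_j|\geq|n_j|K_j$. By
Cauchy--Schwarz, the left side of \eqref{eq:tail} is at most
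\[
 3\sum_{n\neq0}\norm{g^n}_2
 \leq3\Bigl(\sum_{n\neq0}\frac1{\sum_j|n_j|^{2\beta_j}}\Bigr)^{1/2}|g|_{K,\beta}.
\]
The series converges, because $O(T^{\sum_j1/(2\beta_j)})$ indices have
denominator at most $T$ and this exponent is less than one. The same bound
shows that the Fourier series of $g$ converges absolutely.
\end{proof}

The number of cells needed for relative accuracy $t>0$ is
\[
 D(t)=\prod_j\max\{1,t^{-1/\beta_j}/\ell_j\}
 =1\vee\max_J\,t^{-1/\beta_J}/\ell_J .
\]
Comparing term by term with \eqref{eq:Phi} gives
\begin{equation}\label{eq:threshold}
 t^2\geq\Phi\quad\Longleftrightarrow\quad
 D(t)\leq N\ \text{ and }\ \sigma^2D(t)\leq NA^2t^2 .
\end{equation}

\begin{lemma}[Oracle bandwidth]\label{lem:bandwidth}
Let $M=cN\geq1$. For every $A,\ell,\beta,\sigma$ there is $K\in\cK_M$ such that
$|f|_{K,\beta}^2+\sigma^2[K]/N\lesssim A^2\Phi$ for all $f\in\cF_\beta(A,\ell)$.
\end{lemma}

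\begin{proof}
If $\Phi=0$, then $\sigma=0$ and $f$ is constant, so any $K$ works. Otherwise
let $t=C\sqrt\Phi$, where $C\geq1$ satisfies $2^dC^{-1/\max_j\beta_j}\leq c$.
Let $K_j$ be the least power of two that is at least
$\max\{1,t^{-1/\beta_j}/\ell_j\}$. Then
$|k_j/K_j|^{2\beta_j}\leq t^2|\ell_jk_j|^{2\beta_j}$, so
$|f|_{K,\beta}\leq At$. Also $[K]\leq2^dD(t)$, so \eqref{eq:threshold} gives
$\sigma^2[K]/N\leq2^dA^2t^2$.

If $D(t)=1$, then $[K]=1\leq M$. If $D(t)>1$, then
$D(t)\leq C^{-1/\max_j\beta_j}D(\sqrt\Phi)\leq2^{-d}cN$, and again $[K]\leq M$.
\end{proof}

\subsection{Proof of the benchmark theorem}

\begin{proof}[Proof of Theorem~\ref{thm:benchmark}]
The upper bound follows from the zero estimator and from
Theorems~\ref{thm:design} and~\ref{thm:ml} with $s=1$ and $\tau=\max_j\beta_j$.
Their proofs do not use the present theorem.

For the lower bound, assume $\Phi>0$ and take $t>0$ with $t^2<1\wedge\Phi$. Let
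$J=\{j:t^{-1/\beta_j}>\ell_j\}$. For $j\in J$, cut coordinate $j$ into
$K_j=\lceil2t^{-1/\beta_j}/\ell_j\rceil$ equal intervals. This gives
$m\geq D(t)$ cells, and $m\geq2D(t)$ if $J\neq\emptyset$.

Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\leq\phi\leq1$. On cell $i$, let
$\phi_i$ be the product over $j\in J$ of rescaled copies of $\phi$; if $J$ is
empty, $\phi_1=1$. Put
\[
 f_\omega=a\sum_i\omega_i\phi_i,\qquad\omega\in\{\pm1\}^m,\qquad a=c_1At.
\]
For integers $r\geq0$ and $j\in J$ we have
$\norm{\partial_j^rf_\omega}_2\lesssim_r aK_j^r$, and $f_\omega$ does not depend
on the other coordinates. H\"older's inequality on the Fourier side gives
\[
 \norm{f_\omega}_{\beta,\ell}^2\lesssim
 a^2\Bigl(1+\sum_{j\in J}(\ell_jK_j)^{2\beta_j}\Bigr)\lesssim a^2/t^2 .
\]
Thus $f_\omega\in\cF_\beta(A,\ell)$ for a small constant $c_1\leq1/2$.

Fix a strategy, and let $n_i$ be its number of visits to cell $i$. Let
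$\delta_i(\omega)$ be the total variation distance between the laws of its
history under $\omega$ and under $\omega$ with sign $i$ reversed. With the same
seed and noise, the two histories agree unless cell $i$ is visited, so
$\delta_i(\omega)\leq\E_\omega n_i$. If $\sigma>0$, the chain rule for relative
entropy and Pinsker's inequality also give
$\delta_i(\omega)\leq(a/\sigma)(\E_\omega n_i)^{1/2}$. Since $\sum_in_i=N$,
\[
 \frac1m\sum_i\delta_i(\omega)
 \leq\min\Bigl\{\frac Nm,\ \frac a\sigma\sqrt{\frac Nm}\Bigr\}\leq\frac12 .
\]
The last step uses \eqref{eq:threshold}: either $D(t)>N$, in which case
$J\neq\emptyset$ and $m>2N$, or $\sigma^2m>NA^2t^2$.

For any estimate, the squared errors on cell $i$ for the two signs add up to at
least $2a^2\norm{\phi_i}_2^2$. The two expected errors therefore add up to at
least $2a^2\norm{\phi_i}_2^2(1-\delta_i(\omega))$. Since
$\norm{\phi_i}_2^2$ is the same for all $i$ and of order $1/m$, summing over $i$
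and averaging over $\omega$ gives risk $\gtrsim a^2$. Finally let
$t^2\uparrow1\wedge\Phi$.
\end{proof}

\subsection{Proof of the lower bounds for classical designs}

Here $\beta>d/2\geq1$ is a scalar, and $\norm\cdot_\beta$ is the univariate
target norm with lengthscale one. If real functions $u(x_1)$ and $v(x_2)$ agree
on the design, then no estimator can distinguish them. After scaling, the
triangle inequality gives
\begin{equation}\label{eq:twopoint}
 R^{\mathrm{ad}}(X_N)\geq
 \frac{\norm{u(x_1)-v(x_2)}_2^2}{4\max\{\norm u_\beta^2,\norm v_\beta^2\}} .
\end{equation}

\begin{lemma}[Smoothing without changing samples]\label{lem:smooth}
Let $q$ divide $L$, and let $u$ be constant on each interval $[i/q,(i+1)/q)$,
with $|u|\leq1$. There is a smooth periodic $\widetilde u$ that equals $u$ on
$L^{-1}\Z$ and satisfies $\norm{\widetilde u-u}_2^2\leq4q/L$ and
$\norm{\widetilde u}_\beta^2\lesssim L^{2\beta}q/L$.
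\end{lemma}

\begin{proof}
Take $\widetilde u(x)=\int u(x+t/L)\phi(t)\,dt$, where
$\phi\in C_c^\infty(0,1)$ is a probability density. Then $\widetilde u=u$
outside the $q$ open intervals $(i/q-1/L,i/q)$, which miss $L^{-1}\Z$. For
$r\geq1$, the $r$th derivative vanishes outside these intervals and is
$O(L^r)$, so its squared $L^2$ norm is $O(L^{2r}q/L)$. Interpolate between
$r=1$ and $r=\lceil\beta\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
(i) There are more than $N$ integer pairs in $[0,\sqrt N]^2$, while a group of
order $N$ has $N$ characters. Hence there is $(k,l)\neq0$ with
$|k|,|l|\leq\sqrt N$ such that $kx_1-lx_2$ equals a constant $\vartheta$ modulo
one on the design. The functions $u=\cos(2\pi kx_1)$ and
$v=\cos(2\pi(lx_2+\vartheta))$ agree there. Their squared distance is at least
$1/2$ and their squared norms are $O(N^\beta)$. Apply \eqref{eq:twopoint}.

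(ii) Let $k=\lfloor m/2\rfloor+1$. The first $k$ rows of $C_1$ together with the
first $k$ rows of $C_2$ are linearly dependent. Thus there are $\F_b$-linear
forms $\psi_1,\psi_2$ in the first $k$ digits, not both zero, with
$\psi_1(x_1)=\psi_2(x_2)$ on the design. Put $u=\cos(2\pi\psi_1/b)$ and
$v=\cos(2\pi\psi_2/b)$. One of them has variance at least $1/2$, so
$\norm{u(x_1)-v(x_2)}_2^2\geq1/2$. Apply Lemma~\ref{lem:smooth} with $L=N$ and
$q=b^k\leq b\sqrt N$. The smoothed functions still agree on the design, remain
at distance $\gtrsim1$, and have squared norms $O(N^{2\beta-1/2})$.

(iii) Choose a power $q_1$ of two and a power $q_2$ of three, both of order
$N^{3/5}$, and integers $k,l$ with $kq_2-lq_1=1$. For $j=1,2$, the interval of
length $1/q_j$ containing coordinate $j$ of point $\nu$ corresponds bijectively
to $\nu\bmod q_j$. Therefore $\cos(2\pi k\nu/q_1)$ and $\cos(2\pi l\nu/q_2)$
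define step functions $u(x_1)$ and $v(x_2)$. They have mean zero and variance at
least $1/2$. On the design they differ by at most
$2\pi N/(q_1q_2)\lesssim N^{-1/5}$.

Smooth them by Lemma~\ref{lem:smooth}, taking for $L$ the least power of two,
respectively three, that is at least $N$. The squared norms are
$O(N^{2\beta-2/5})$. The first coordinates of the design are
$1/(2N)$-separated. We can therefore remove the remaining mismatch by adding to
$\widetilde u$ disjoint smooth bumps of width $1/(2N)$ and height
$O(N^{-1/5})$. This correction has $L^2$ norm $O(N^{-1/5})$ and squared target
norm $O(N^{2\beta-2/5})$. Apply \eqref{eq:twopoint}.

(iv) With probability tending to one, the largest spacing of the first
coordinates exceeds $g=(\log N)/(2N)$. A bump $u$ rescaled to an empty interval
of length $g$ has $\norm u_\beta\lesssim g^{-\beta}\norm u_2$. Apply
\eqref{eq:twopoint} with $v=0$.
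\end{proof}

\subsection{Proof of the design theorem}

We first work with step functions, for which aliasing is an exact algebraic
relation. A Taylor expansion then transfers the estimate to trigonometric
polynomials.

Let $\cP_n\subset\cP$ consist of the pairs of degree less than $n$. The sequence
splits into consecutive \emph{blocks of order $n$}, each of length
$N_n=(p-1)^dp^{2n}$. Such a block $Y$ is the union, with multiplicity, of the
lists
\[
 Y_\bg=\{x(\bg,P):P\in P_0+\cP_n\},\qquad\bg\in(\F_p^\times)^d,
\]
for some $P_0\in\cP$. We write $\ip\cdot\cdot_Y$ and $\ip\cdot\cdot_{Y_\bg}$ for
the averaged inner products. For $a\in\{0,1,\ldots\}^d$, put
\[
 |a|=\sum_ja_j,\qquad\Pi_a=\prod_j(z-j)^{a_j},
\]
and let $\cS_a$ be the space of functions that are constant on the half-open
cells of the grid with side lengths $p^{-2a_j}$.

\paragraph{Frequencies.}
For an $\F_p$-linear functional $w$ on $\F_p[z]$, define
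$\ord w=\min\{i:w(z^i)\neq0\}$, with $\ord0=\infty$. A polynomial $g$ acts by
$(gw)(P)=w(gP)$. We use three immediate rules:
\begin{itemize}
\item $\ord(w+w')\geq\min\{\ord w,\ord w'\}$, with equality if the orders differ;
\item $\ord(gw)\geq\ord w-\deg g$;
\item $\ord(zw)=\ord w-1$ if $\ord w\geq1$.
\end{itemize}
A functional $\kappa$ on $\cP$ is a pair of such functionals, and $\ord\kappa$
is the smaller of the two orders. Thus $\ord\kappa\geq n$ means that $\kappa$
vanishes on $\cP_n$. Because $B_\gamma$ is symmetric,
$\kappa(B_\gamma P)=(B_\gamma\kappa)(P)$.

Let $\Lambda_a=\{\kappa:\Pi_a\kappa=0\}$. Division with remainder shows that
\begin{equation}\label{eq:unique}
 \kappa\in\Lambda_a,\quad\ord\kappa\geq|a|\quad\Longrightarrow\quad\kappa=0 .
\end{equation}
By the Chinese remainder theorem, each $\kappa\in\Lambda_a$ is uniquely a sum
$\kappa^1+\cdots+\kappa^d$ with $(z-j)^{a_j}\kappa^j=0$. The map
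\[
 T_\bg\kappa=\sum_jB_{\gamma_j}\kappa^j
\]
is an automorphism of every $\Lambda_a$ and commutes with multiplication by
polynomials.

Through $\varphi_1,\ldots,\varphi_d$, a cell of $\cS_a$ corresponds to a tuple
of residues $(P^j\bmod(z-j)^{a_j})_j$. For $\kappa\in\Lambda_a$, let
$\chi_\kappa$ equal $\exp(\frac{2\pi i}p\sum_j\kappa^j(P^j))$ on that cell. This
function does not depend on the choice of $a$ with $\kappa\in\Lambda_a$. The
functions $\chi_\kappa$, $\kappa\in\Lambda_a$, are the characters of the group of
residue tuples, so they form an orthonormal basis of $\cS_a$. By
\eqref{eq:points},
$\chi_\kappa(x(\bg,P))=\exp(\frac{2\pi i}p(T_\bg\kappa)(P))$. Averaging over
$P_0+\cP_n$ gives
\begin{equation}\label{eq:alias}
 \ip{\chi_\kappa}{\chi_\eta}_{Y_\bg}=0
 \quad\text{unless}\quad\ord T_\bg(\kappa-\eta)\geq n .
\end{equation}
Together with \eqref{eq:unique}, this proves the net property
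\begin{equation}\label{eq:exact}
 \ip uv_{Y_\bg}=\ip uv,\qquad u,v\in\cS_a,\quad|a|\leq n .
\end{equation}

\begin{lemma}[At most one exceptional twist]\label{lem:pingpong}
Let $w=(w_1,w_2)\neq0$ and $\ord w\geq2$. Then $\ord(B_\gamma w)<\ord w$ for all
but at most one $\gamma\in\F_p^\times$. The same holds with $B_\gamma^{-1}$ in
place of $B_\gamma$.
\end{lemma}

\begin{proof}
Put $o=\ord w$ and $w'_\gamma=w_2+\gamma zw_1$, so that
$B_\gamma w=(w_1+\gamma zw'_\gamma,\ w'_\gamma)$. If $\ord w'_\gamma>o$ for two
values of $\gamma$, then both $zw_1$ and $w_2$ have order greater than $o$. So
does $w_1$, which contradicts the definition of $o$. Hence, with at most one
exception, $1\leq o-1\leq\ord w'_\gamma\leq o$. For such $\gamma$,
\[
 \ord(\gamma zw'_\gamma)=\ord w'_\gamma-1<o\leq\ord w_1,
\]
so the first component of $B_\gamma w$ has order less than $o$. Finally,
$B_\gamma^{-1}$ is $B_{-\gamma}$ with the two components interchanged.
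\end{proof}

In the next lemma, we fix a coordinate $j$ and the twists $\gamma_i$, $i\neq j$.
We write $T_\gamma$ for $T_\bg$ with $\gamma_j=\gamma$.

\begin{lemma}[Norm of the aliasing graph]\label{lem:graph}
Let
\[
 \mathcal E=\{(\alpha,\gamma)\in\Lambda_a\times\F_p^\times:
 \alpha^j\neq0,\ \ord(T_\gamma\alpha)\geq5\}.
\]
For all $F,G:\Lambda_a\to[0,\infty)$,
\[
 \sum_{(\alpha,\gamma)\in\mathcal E}F(\alpha)G(T_\gamma\alpha)
 \leq2\sqrt{p-1}\,\norm F_{\ell^2}\norm G_{\ell^2}.
\]
\end{lemma}

\begin{proof}
Regard $(\alpha,\gamma)$ as an edge from a left vertex $\alpha$ to a right
vertex $\omega=T_\gamma\alpha$. Each vertex meets at most one edge for each
$\gamma$. Define the \emph{height} of a vertex $\alpha$, on either side, as
$\ord(z\alpha^j)$. Since $z$ and $z-j$ are coprime, the height is finite
whenever $\alpha^j\neq0$. This holds at both ends of every edge.

We assign each edge to one endpoint so that no vertex receives two edges. If
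the left endpoint has degree one, it receives its edge.

Suppose instead that $\alpha$ has two edges, with twists $\gamma\neq\gamma'$,
and put $w=z\alpha^j$. The functional
\[
 T_\gamma\alpha-T_{\gamma'}\alpha=(B_\gamma-B_{\gamma'})\alpha^j
 =(\gamma-\gamma')\bigl((\gamma+\gamma')zw_1+w_2,\ w_1\bigr)
\]
has order at least five. Hence $\ord w_1\geq5$ and $\ord w_2\geq4$, so $\alpha$
has height at least four. Every neighbor $\omega$ of $\alpha$ satisfies
$z\omega^j=B_{\gamma''}w$ for some twist $\gamma''$, and thus has height at
least two.

Assign an edge at such an $\alpha$ to $\alpha$ if the height of $\omega$ is at
least that of $\alpha$, and to $\omega$ otherwise. In either case the receiving
vertex has height at least two, and the other endpoint is not lower. By
Lemma~\ref{lem:pingpong}, applied with $B_\gamma$ on the left and
$B_\gamma^{-1}$ on the right, each vertex receives at most one edge.

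Among the edges assigned to left vertices, each left vertex occurs at most once
and each right vertex at most $p-1$ times. By Cauchy--Schwarz, they contribute
at most $\sqrt{p-1}\norm F_{\ell^2}\norm G_{\ell^2}$. The remaining edges are
bounded symmetrically.
\end{proof}

\begin{proposition}[Discrimination for step functions]\label{prop:mixing}
Let $Y$ be a block of order $n$, and let $|a|,|b|\leq n-5$. For $u\in\cS_a$ and
$v\in\cS_b$,
\[
 |\ip uv_Y-\ip uv|\leq2\sqrt{\frac d{p-1}}\,\norm u_2\norm v_2 .
\]
\end{proposition}

\begin{proof}
Split the character expansion of $u$ as $u_0+u_1+\cdots+u_d$. The term $u_0$
contains the frequencies with $\Pi_b\kappa=0$. For $j\geq1$, the term $u_j$
contains those for which $j$ is the first index with $\Pi_b\kappa^j\neq0$. Since
$u_0\in\cS_b$, \eqref{eq:exact} gives $\ip{u_0}v_Y=\ip{u_0}v$. For $j\geq1$ we
have $\ip{u_j}v=0$. By Cauchy--Schwarz in $j$, it suffices to prove
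\begin{equation}\label{eq:onej}
 |\ip{u_j}v_Y|\leq2(p-1)^{-1/2}\norm{u_j}_2\norm v_2 .
\end{equation}
We may assume $u_j\neq0$, which implies $a_j>b_j$. Fix the twists $\gamma_i$ for
$i\neq j$, and write $T_\gamma$ and $Y_\gamma$ when $\gamma_j=\gamma$.

\emph{Labeling the frequencies of $v$.}
Say that a frequency $\kappa$ of $u_j$ \emph{collides} with $\eta\in\Lambda_b$
under $\gamma$ if $\ord T_\gamma(\kappa-\eta)\geq n$. In that case put
\[
 \omega=\Pi_bT_\gamma(\kappa-\eta)=T_\gamma\Pi_b\kappa\in\Lambda_a .
\]
It satisfies $\ord\omega\geq n-|b|\geq5$.

We claim that $\omega$ depends only on $\eta$. Suppose that $\kappa'$ also
collides with $\eta$, under $\gamma'$. Then
\[
 T_\gamma(\kappa-\eta)-T_{\gamma'}(\kappa'-\eta)
 =T_\gamma\kappa-T_{\gamma'}\kappa'-(B_\gamma-B_{\gamma'})\eta^j
\]
has order at least $n$. It belongs to $\Lambda_a$, because $b_j<a_j$ gives
$\eta^j\in\Lambda_a$. By \eqref{eq:unique} it is zero, and multiplying by
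$\Pi_b$ proves the claim. We call $\omega$ the \emph{label} of $\eta$.
Frequencies that never collide have no label.

\emph{Reduction to the graph.}
Let $u^{(\alpha)}$ be the part of $u_j$ with $\Pi_b\kappa=\alpha$. It vanishes
unless $\alpha^j\neq0$. Let $v^{(\omega)}$ be the part of $v$ with label
$\omega$. By \eqref{eq:alias}, only colliding pairs contribute to the sampled
inner product, so
\[
 \ip{u_j}v_{Y_\gamma}
 =\sum_{\alpha:\,(\alpha,\gamma)\in\mathcal E}
 \ip{u^{(\alpha)}}{v^{(T_\gamma\alpha)}}_{Y_\gamma}.
\]
By Cauchy--Schwarz and \eqref{eq:exact}, each term has modulus at most
$F(\alpha)G(T_\gamma\alpha)$, where $F(\alpha)=\norm{u^{(\alpha)}}_2$ and
$G(\omega)=\norm{v^{(\omega)}}_2$. These functions do not depend on $\gamma$,
and orthogonality gives $\norm F_{\ell^2}=\norm{u_j}_2$ and
$\norm G_{\ell^2}\leq\norm v_2$. Average over the $p-1$ values of $\gamma$ and
apply Lemma~\ref{lem:graph}. Averaging next over the other twists proves
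\eqref{eq:onej}.
\end{proof}

The boxes enter this argument only through multiplication by the scalar
polynomial $\Pi_b$, which commutes with every twist. This is why one finite
family of matrices serves all pairs of boxes, with no union bound.

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Let $n$ be maximal with $N_n\leq\varepsilon N/8$. It exists because
$c_\star N\geq1$. Put $\delta=\varepsilon/(200d)$. Given $u\in V_K$ with
$[K]\leq c_\star N$, let $a_j$ be minimal with $p^{2a_j}\geq K_j/\delta$. Then
\[
 p^{2|a|}\leq(p^2/\delta)^dc_\star N=\frac{\varepsilon N}{8p^{d+12}}
 <\frac{N_{n+1}}{p^{d+12}}\leq p^{2(n-5)},
\]
so $|a|\leq n-5$.

Let $u^\flat\in\cS_a$ take on each cell the value of $u$ at the lower corner.
The grid has more than $2K_j$ points in direction $j$, so the discrete Parseval
identity gives $\norm{g^\flat}_2=\norm g_2$ for all $g\in V_K$. With
$h_j=p^{-2a_j}$, Taylor expansion gives the pointwise bound
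\[
 |u-u^\flat|\leq\sum_{\nu\neq0}\frac{h^\nu}{\nu!}\,|(\partial^\nu u)^\flat| .
\]
The right side belongs to $\cS_a$. Since $h_jK_j\leq\delta$, its $L^2$ norm is
at most $(e^{2\pi d\delta}-1)\norm u_2\leq(\varepsilon/30)\norm u_2$. By
\eqref{eq:exact}, the same bound holds for its norm on any block $Y$ of order
$n$, and $\norm{u^\flat}_Y=\norm u_2$.

Treat $v\in V_{K'}$ in the same way, and normalize $\norm u_2=\norm v_2=1$.
Replacing $(u,v)$ by $(u^\flat,v^\flat)$ changes each of $\ip uv$ and $\ip uv_Y$
by at most $2\varepsilon/30+\varepsilon^2/900\leq\varepsilon/14$.
Proposition~\ref{prop:mixing} and the choice of $p$ give
\[
 |\ip uv_Y-\ip uv|\leq\varepsilon/2+\varepsilon/7<2\varepsilon/3 .
\]
The first $N$ points consist of complete blocks and part of one more block $Y$.
That part contributes at most
$(N_n/N)(\norm u_Y\norm v_Y+1)<\varepsilon/3$ to $|\ip uv_N-\ip uv|$. This
proves \eqref{eq:disc}.
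\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:instance}]
For $g\in\Sigma$, minimality gives $\norm{\widehat f-g}_N\leq2\norm{f-g}_N$.
Then \eqref{eq:mz} gives $\norm{\widehat f-g}_2\leq2\sqrt2\norm{f-g}_N$, which
proves the displayed bound. For the last assertion, take $g=\mathsf P_Kf$ with
$K$ from Lemma~\ref{lem:bandwidth}, and use \eqref{eq:tail}.
\end{proof}

\subsection{Proof of the marginal likelihood theorem}

Throughout this subsection the design is $(M,1/(4s))$-discriminating. Put
\[
 D_\theta=\sum_r[K^r],\qquad L_\theta=\log\det(I+\Gamma_\theta).
\]
Let $H_\theta$ be the matrix that maps $y$ to the fitted values of
\eqref{eq:krr}. The normal equations give
\begin{equation}\label{eq:hat}
 Q_\theta(y)=y^\top(I-H_\theta)y,\qquad
 N\bigl(\norm{\widehat f_\theta}_N^2+|\widehat f_\theta|_\theta^2\bigr)
 =y^\top H_\theta y .
\end{equation}
With $G=(I+\Gamma_\theta)^{-1}$, minimizing in \eqref{eq:Q} gives
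\[
 H_\theta=I-G+\frac{G\one\one^\top G}{\one^\top G\one}.
\]
Hence $0\preceq H_\theta\preceq I$ and $\tr H_\theta\leq\tr(I-G)+1$. Below we
also write $f$ for the vector of its samples.

\begin{lemma}[The determinant exceeds the degrees of freedom]\label{lem:det}
There are $c_1,C_1>0$, depending only on $d,s,\tau$, such that
\[
 L_\theta\leq C_1D_\theta,\qquad L_\theta-\tr H_\theta\geq c_1D_\theta-1,
 \qquad\theta\in\cK_M^s .
\]
\end{lemma}

\begin{proof}
Write $\Gamma_\theta=\sum_{k\neq0}w_\theta(k)\zeta_k\zeta_k^*$, where
$\zeta_k=N^{-1/2}(e_k(x^{(i)}))_i$ is a unit vector. Apply
$\det(I+UU^*)=\det(I+U^*U)$ and Hadamard's inequality to finite partial sums,
and pass to the limit. This gives
\[
 L_\theta\leq\sum_{k\neq0}\log(1+w_\theta(k))
 \leq\sum_r\sum_{k\neq0}\log\bigl(1+|k/K^r|^{-2\tau}\bigr).
\]
The number of nonzero $k$ with $|k/K|\leq t$ is $O(t[K])$ for $t\leq1$ and
$O(t^d[K])$ for $t\geq1$. Summing over dyadic $t$ and using $2\tau>d$ proves the
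first bound.

For the second, choose $r$ with $[K^r]\geq D_\theta/s$. The box of $K^r$
contains at least $[K^r]$ nonzero frequencies, each with
$w_\theta(k)\geq(1+d)^{-\tau}$. By \eqref{eq:mz}, the Gram matrix of their
vectors $\zeta_k$ is at least $I/2$. Thus $\Gamma_\theta$ has at least
$D_\theta/s$ eigenvalues of size at least $(1+d)^{-\tau}/2$. Now
$L_\theta-\tr(I-G)$ is the sum over the eigenvalues $x$ of
$\log(1+x)-x/(1+x)$. This function vanishes at zero and is strictly increasing,
which proves the claim.
\end{proof}

\begin{lemma}[Uniform noise bounds]\label{lem:noise}
Fix $f$ and $\delta>0$. There is a random variable $Z\geq1$ with
$\E Z\leq C(\delta,d,s,\tau)$ such that, for all $\theta\in\cK_M^s$,
\begin{align}
 \xi^\top H_\theta\xi&\leq\sigma^2(\tr H_\theta+\delta D_\theta+Z),
 \label{eq:n1}\\
 2|f^\top(I-H_\theta)\xi|&\leq\tfrac12Q_\theta(f)+\sigma^2(\delta D_\theta+Z),
 \label{eq:n2}\\
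 \bigl||\xi|^2-N\sigma^2\bigr|&\leq\sigma^2(\delta N+Z).\label{eq:n3}
\end{align}
\end{lemma}

\begin{proof}
If $\sigma=0$, take $Z=1$. Otherwise we use the following consequence of
\cite[Lemma~1]{LM}: if $0\preceq H\preceq I$ and $x>0$, then
\[
 |\sigma^{-2}\xi^\top H\xi-\tr H|\leq2\sqrt{x\tr H}+2x
\]
with probability at least $1-2e^{-x}$. By Lemma~\ref{lem:det},
$\tr H_\theta\leq(C_1+1)D_\theta$. For $H=H_\theta$, the right side is therefore
at most $\delta D_\theta/2+C_\delta x$, where we may take $C_\delta\geq4$.

The centered Gaussian variable $f^\top(I-H_\theta)\xi$ has variance at most
$\sigma^2Q_\theta(f)$. With probability at least $1-2e^{-x}$, twice its modulus
is at most $2\sigma\sqrt{2xQ_\theta(f)}\leq Q_\theta(f)/2+4\sigma^2x$.

Take $x=\delta'D_\theta+u$, where $\delta'=\delta/(2C_\delta)$ and $u>0$. At
most $(m+1)^d$ dyadic vectors have $[K]=2^m$, so
$\sum_\theta e^{-\delta'D_\theta}$ is bounded independently of $M$. Also apply
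the first inequality with $H=I$ and $x=u$. A union bound shows that
\eqref{eq:n1}--\eqref{eq:n3} hold with $Z=C(1+u)$ with probability at least
$1-Ce^{-u}$. The smallest valid $Z\geq1$ thus has bounded mean.
\end{proof}

\begin{lemma}[Likelihood comparison]\label{lem:compare}
There are $\delta,c_0\in(0,1]$, depending only on $d,s,\tau$, such that, if
$M\leq c_0N$, then for every $\theta\in\cK_M^s$,
\[
 \norm{\widehat f_{\mathrm{ML}}-f}_N^2
 +|\widehat f_{\mathrm{ML}}|_{\widehat\theta}^2
 \lesssim\frac{Q_\theta(f)+\sigma^2(D_\theta+Z)}N .
\]
\end{lemma}

\begin{proof}
Choose $\delta\leq1$ with $(3C_1+2)\delta\leq c_1/2$, and then $c_0\leq1$ with
$C_1sc_0\leq\delta$. Every $L_\theta$ lies in $[0,\delta N]$, so
$x=(L_{\widehat\theta}-L_\theta)/N$ satisfies $|x|\leq\delta$. Put
\[
 \Delta_\theta=Q_\theta(y)-|\xi|^2
 =Q_\theta(f)+2f^\top(I-H_\theta)\xi-\xi^\top H_\theta\xi .
\]
The definition \eqref{eq:ml} gives
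$Q_{\widehat\theta}(y)\leq e^{-x}Q_\theta(y)$, that is,
\begin{equation}\label{eq:basic}
 \Delta_{\widehat\theta}+|\xi|^2(1-e^{-x})\leq e^{-x}\Delta_\theta .
\end{equation}
Since $1-e^{-x}\geq x-x^2\geq x-\delta|x|$, \eqref{eq:n3} yields
\[
 |\xi|^2(1-e^{-x})\geq\sigma^2\bigl\{L_{\widehat\theta}-L_\theta
 -3\delta(L_{\widehat\theta}+L_\theta)-2Z\bigr\}.
\]
By \eqref{eq:n1} and \eqref{eq:n2},
\begin{align*}
 \Delta_{\widehat\theta}&\geq\tfrac12Q_{\widehat\theta}(f)
 -\sigma^2(\tr H_{\widehat\theta}+2\delta D_{\widehat\theta}+2Z),\\
 \Delta_\theta&\leq\tfrac32Q_\theta(f)+\sigma^2(\delta D_\theta+Z).
\end{align*}
Insert these three bounds in \eqref{eq:basic}. Lemma~\ref{lem:det} and the
choice of $\delta$ give
\[
 (1-3\delta)L_{\widehat\theta}-\tr H_{\widehat\theta}
 -2\delta D_{\widehat\theta}\geq\tfrac12c_1D_{\widehat\theta}-1,
\]
and therefore
\begin{equation}\label{eq:selected}
 Q_{\widehat\theta}(f)+\sigma^2D_{\widehat\theta}
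 \lesssim Q_\theta(f)+\sigma^2(D_\theta+Z).
\end{equation}

At the parameter $\widehat\theta$, the estimator is the sum of the fit to $f$
and the fit to $\xi$. Use the definition of $Q_{\widehat\theta}$ for the first
and \eqref{eq:hat} for the second:
\[
 \norm{\widehat f_{\mathrm{ML}}-f}_N^2
 +|\widehat f_{\mathrm{ML}}|_{\widehat\theta}^2
 \leq\frac2N\bigl\{Q_{\widehat\theta}(f)+\xi^\top H_{\widehat\theta}\xi\bigr\}.
\]
The conclusion follows from \eqref{eq:n1} and \eqref{eq:selected}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ml}]
Minimizing one frequency at a time and using \eqref{eq:weights} shows that
\begin{equation}\label{eq:split}
 |g|_\theta^2\asymp
 \min\Bigl\{\sum_r|g^r|_{K^r,\tau}^2:g=\sum_rg^r\Bigr\}.
\end{equation}

\emph{The target.}
Choose $K^r$ for the $r$th class by Lemma~\ref{lem:bandwidth}. Put
$\theta=(K^1,\ldots,K^s)$, $g=\sum_r\mathsf P_{K^r}f^r$, and
$\mathcal R=\sum_rA_r^2\Phi_r$. By \eqref{eq:tail},
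\[
 \norm{f-g}_2^2+\norm{f-g}_N^2\lesssim\mathcal R .
\]
Since $\beta^r_j\leq\tau$, we have
$|\mathsf P_{K^r}f^r|_{K^r,\tau}\leq|f^r|_{K^r,\beta^r}$, and \eqref{eq:split}
gives $|g|_\theta^2\lesssim\mathcal R$. Testing the minimum in \eqref{eq:krr}
with $g$ shows that $Q_\theta(f)/N\lesssim\mathcal R$.
Lemma~\ref{lem:bandwidth} also gives
$\sigma^2/N\leq\sigma^2D_\theta/N\lesssim\mathcal R$. By
Lemma~\ref{lem:compare},
\[
 \norm{\widehat f_{\mathrm{ML}}-f}_N^2
 +|\widehat f_{\mathrm{ML}}|_{\widehat\theta}^2\lesssim Z\mathcal R .
\]

\emph{The estimator.}
Write $\widehat\theta=(\widehat K^1,\ldots,\widehat K^s)$. Take a minimizing
decomposition $\widehat f_{\mathrm{ML}}=\sum_r\widehat f^{\,r}$ in
\eqref{eq:split}, and put
$\widehat g=\sum_r\mathsf P_{\widehat K^r}\widehat f^{\,r}$. By \eqref{eq:tail}
with all indices equal to $\tau$,
\[
 \norm{\widehat f_{\mathrm{ML}}-\widehat g}_2^2
 +\norm{\widehat f_{\mathrm{ML}}-\widehat g}_N^2\lesssim Z\mathcal R .
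\]

\emph{Comparison.}
The last three displays give $\norm{\widehat g-g}_N^2\lesssim Z\mathcal R$. The
function $\widehat g-g$ lies in a sum of $2s$ box spaces, so \eqref{eq:mz} gives
the same bound in $L^2$. Hence
$\norm{\widehat f_{\mathrm{ML}}-f}_2^2\lesssim Z\mathcal R$, and taking
expectations completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Discrimination beyond resolution.}
With one lengthscale, the frequency boxes are nested, so resolving the largest
also controls every pair. With several lengthscales, the boxes cross, and the
two conditions separate by a power of $N$. The proof of Theorem~\ref{thm:ml}
locates the difference. Every step but the last uses only single boxes, so on a
merely resolving design the likelihood still fits well at the design points.
Discrimination is what makes that fit accurate elsewhere.

\paragraph{Scope.}
For the least permitted prime, the constant $c_\star$ is at least
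$(\varepsilon/(2d))^{Cd}$ with $C$ absolute. It is far too small to justify the
sequence at practical sample sizes, and we report no numerical experiments. The
results settle the order of the risk in fixed dimension. The likelihood is
maximized over a dyadic grid of resolved bandwidths, and Theorem~\ref{thm:ml}
requires $\beta_j\leq\tau$. Proposition~\ref{prop:mixing} does not use
periodicity, but our analysis of the Mat\'ern estimator does. Finally, the
lengthscales are attached to the coordinate axes. A design for all rotated
anisotropies would have to meet every rotated box of volume $C/N$, which leads
to Danzer's problem \cite{SSW}.

\paragraph{Main takeaway.}
Unknown coordinate lengthscales cost a power of the sample size on lattices,
digital nets, and Halton points. On the twisted Faure sequence they cost a
constant.

\end{document}
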